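# The cost of Toeplitz measurements in nonconvex block-sparse compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Xu showed that of the order of $kd+pk\ln(m/k)$ independent Gaussian measurements suffice for mixed $l_2/l_p$-minimization $(0<p\le1)$ to recover every signal supported on $k$ out of $m$ blocks of length $d$. We show that consecutive samples of a convolution cannot achieve this rate in general. For $k\ge2$, every Toeplitz matrix with the same recovery property has at least a constant times
$$kd+pk\ln(m/k)+p^2kd\ln(m/k)$$
rows. At $p=1$ this is the number needed for $kd$-sparse signals with no block structure. Conversely, a Gaussian Toeplitz matrix with $M$ rows attains the bound, up to a constant and a factor $\ln k$ in the last term, provided that $p\le c/\ln^2M$. For every $p$, the lower bound is sharp within a factor of order $\ln^4(kd+\ln(m/k))$.

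*Keywords:* Compressed sensing; Block-sparse signals; Mixed $l_2/l_p$-minimization; Toeplitz matrices; Lower bounds

## 1. Introduction

Channel estimation is a standard motivation for block-sparse recovery, because the nonzero taps of a multipath channel tend to occur in groups. Let $N=md$, and divide $\mathbf x\in\mathbb R^N$ into $m$ blocks $\mathbf x[1],\dots,\mathbf x[m]$, each of $d$ consecutive entries. The signal is block $k$-sparse if at most $k$ blocks are nonzero. Given $\mathbf y=\Phi\mathbf x$ with $\Phi\in\mathbb R^{M\times N}$, and $0<p\le1$, mixed $l_2/l_p$-minimization is the program
$$\min_{\mathbf z}\ \|\mathbf z\|_{2,p}^p=\sum_{i=1}^m\|\mathbf z[i]\|_2^p\quad\text{subject to }\Phi\mathbf z=\mathbf y.\tag{1}$$
We say that $\Phi$ *gives exact recovery* if every block $k$-sparse $\mathbf x$ is the unique global minimizer of (1). Throughout, $2\le k\le m$ and $L=\ln(m/k)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

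Eldar and Mishali [2] treated $p=1$ through a block restricted isometry property. Wang, Wang and Xu [1] extended the restricted $p$-isometry property ($p$-RIP) of Chartrand and Staneva [3] to blocks. They deduced that a matrix with independent Gaussian entries gives exact recovery with high probability once
$$M\ge C(kd+pkL).\tag{2}$$
In (2), the block structure keeps $d$ out of the logarithmic term, and nonconvexity multiplies that term by $p$. Volume arguments show that this order is optimal among all matrices; see [4] for the factor $p$ and [5,6] for blocks.

In channel estimation, however, one transmits a probe $\mathbf a$ and records consecutive samples of $\mathbf a*\mathbf x$. The matrix is then Toeplitz:
$$\Phi=(a_{i-j})_{1\le i\le M,\ 1\le j\le N}.\tag{3}$$
Haupt et al. [7] studied random probes for $s$-sparse channels. Krahmer, Mendelson and Rauhut [8] proved the restricted isometry property with $O(s\ln^2s\ln^2N)$ rows. Mendelson, Rauhut and Ward [9] obtained recovery from $O(s\ln(eN/s))$ rows, for randomly selected rows and $s\le c\sqrt{N/\ln N}$. Sanandaji, Vincent and Wakin [10] observed that random Toeplitz measurements concentrate poorly on signals with a peaked spectrum. These results do not decide whether some probe, random or designed, achieves (2).

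In this paper we show that in general none does. Every Toeplitz matrix that gives exact recovery has $M\ge cM_0$, where
$$M_0=kd+pkL+p^2kdL.\tag{4}$$
The new term dominates when $pd$ and $p^2L$ are both large. It arises because a Toeplitz matrix almost commutes with short filters. A block can be split into about $pd$ frequency bands that barely interact, and each band costs $pkL$ measurements. We know of no earlier lower bound that separates all Toeplitz matrices from the rate (2).

We then show that (4) is close to the truth. For $p\le c/\ln^2M$, a Gaussian probe needs only $C(kd+pkL+p^2kdL\ln k)$ rows. In particular, the exponent of $p$ in the new term is correct.

## 2. A lower bound for all Toeplitz matrices

For a set $S$ of block indices, $\mathbf h_S$ keeps the blocks of $\mathbf h$ in $S$ and sets the others to zero. We use the following standard notion.

**Definition 2.1.** Let $\Gamma\ge1$. The matrix $\Phi$ has the *null space property with constant $\Gamma$* if
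$$\|\mathbf h_S\|_{2,p}^p\le\Gamma\|\mathbf h_{S^c}\|_{2,p}^p\quad\text{for all }\mathbf h\in\ker\Phi\text{ and }|S|\le k.\tag{5}$$

We regard vectors as finitely supported sequences on $\mathbb Z$. For $\theta\in\mathbb T=\mathbb R/\mathbb Z$, write $e(\theta)=e^{2\pi\mathrm i\theta}$ and $\hat{\mathbf x}(\theta)=\sum_jx_je(-j\theta)$. The first lemma supplies the filters.

**Lemma 2.1.** *Let $0<\eta\le1$. There are $R\ge c(\eta)(1+pd)$ complex sequences $\mathbf w_1,\dots,\mathbf w_R$, supported in $\{0,\dots,\ell\}$ with $2\ell\le d-1$, such that for every $\nu$*
$$\|\mathbf w_\nu*\mathbf w_\nu\|_2=1,\qquad\sum_{\mu\ne\nu}\|\mathbf w_\nu*\mathbf w_\mu\|_2^p\le\eta.\tag{6}$$

**Proof.** Put $r=\lceil2/p\rceil\le3/p$ and $Q=\lceil\sqrt{14/\eta}\rceil$. If $d<2rQ$, then $pd\le6Q$, and we take $R=1$ and the unit impulse.

Otherwise let $R=\lfloor d/(2rQ)\rfloor\ge\max\{1,pd/(12Q)\}$ and $B=QR$. Let $\mathbf w$ be the $r$-fold convolution power of the uniform probability vector on $\{0,\dots,B-1\}$. Then $\ell=r(B-1)$ satisfies $2\ell\le d-1$, and
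$$|\hat{\mathbf w}(\theta)|\le(2B|\theta|)^{-r}\quad(|\theta|\le\tfrac12),\qquad\|\mathbf w\|_2^2\le\frac1B,\qquad\|\mathbf w*\mathbf w\|_2^2\ge\frac1{2rB}.$$
The last bound holds because $\mathbf w*\mathbf w$ is a probability vector on at most $2rB$ points.

Set $w_\nu(t)=w(t)e(\nu t/R)$. If $\nu$ and $\mu$ have cyclic distance $j\ge1$ modulo $R$, every $\theta$ is at distance at least $j/(2R)$ from one of $\nu/R$ and $\mu/R$. Parseval's identity gives $\|\mathbf w_\nu*\mathbf w_\mu\|_2^2\le2(Qj)^{-2r}/B$. Hence
$$\frac{\|\mathbf w_\nu*\mathbf w_\mu\|_2^p}{\|\mathbf w*\mathbf w\|_2^p}\le(12/p)^{p/2}(Qj)^{-rp}\le4(Qj)^{-2}.$$
The sum over $\mu\ne\nu$ is at most $14/Q^2\le\eta$. Since $\|\mathbf w_\nu*\mathbf w_\nu\|_2=\|\mathbf w*\mathbf w\|_2$, a common rescaling gives (6). □

The main theorem allows several probes.

**Theorem 2.1.** *Let $0<p\le1$ and $2\le k\le m$. Suppose that $\Phi\in\mathbb R^{M\times N}$ is a vertical stack of $P$ Toeplitz matrices and satisfies (5). Then*
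$$M+Pd\ge c(\Gamma)\,(kd+pkL+p^2kdL),\tag{7}$$
*where $c(\Gamma)>0$ depends only on $\Gamma$. In particular, $M\ge c(\Gamma)M_0/2$ when $P=1$.*

**Proof.** We apply the volume argument of [4] to a quasi-norm built from the filters.

By (5), $\Phi$ is injective on any $k$ blocks, so $M\ge kd$. This proves (7) when $m<16k$, and shows that the last assertion follows from (7). Assume now that $m\ge16k$.

Taking real and imaginary parts shows that complex null vectors satisfy (5) with constant $2\Gamma$. Thus, if $\mathbf z$ is supported on a set $S$ of at most $k$ blocks and $\Phi\mathbf h=0$, then
$$\|\mathbf z\|_{2,p}^p\le\|(\mathbf z+\mathbf h)_S\|_{2,p}^p+\|\mathbf h_S\|_{2,p}^p\le2\Gamma\|\mathbf z+\mathbf h\|_{2,p}^p.\tag{8}$$

Take the filters of Lemma 2.1 with $\eta=1/(8\Gamma)$. On the space $X$ of complex sequences supported in $\{1,\dots,N-\ell\}$, define
$$\mathcal N(\mathbf x)=\sum_{\nu=1}^R\|\mathbf w_\nu*\mathbf x\|_{2,p}^p.$$
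This functional is subadditive, homogeneous of degree $p$, and positive away from zero.

Let $V\subset X$ consist of the sequences whose shifts by $0,1,\dots,\ell$ all lie in $\ker\Phi$. For a Toeplitz matrix with probe $\mathbf a$ and $M'$ rows, this condition says that $(\mathbf a*\mathbf x)_i=0$ for $1-\ell\le i\le M'$. Therefore
$$\dim_{\mathbb R}(X/V)\le2(M+P\ell),\qquad\mathbf w_\nu*V\subset\ker\Phi\ \text{ for all }\nu.\tag{9}$$

Next we construct many separated points in $X/V$. Let $s=\lfloor k/2\rfloor$ and $q=\lfloor m/s\rfloor$, and fix $s$ disjoint groups of $q$ blocks. A word $\omega\in\{1,\dots,q\}^{sR}$ selects one block from each group for each $\nu$. It thus defines sets $S_1,\dots,S_R$ of size $s$. A Hamming ball of radius less than $sR/2$ contains at most $2^{sR}q^{sR/2}$ words. A greedy choice therefore gives at least $(q/4)^{sR/2}$ words with mutual distances at least $sR/2$. For each of them put
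$$\mathbf x_\omega=\sum_{\nu=1}^R\sum_{i\in S_\nu}\mathbf w_\nu\big(\cdot-(i-1)d-1\big).$$
Since $2\ell\le d-1$, this vector lies in $X$, and each summand stays inside its own block after convolution with any filter. By (6), $\mathcal N(\mathbf x_\omega)\le2sR$.

Let $\omega\ne\omega'$ be two chosen words and let $\mathbf v\in V$. Write
$$\mathbf w_\nu*(\mathbf x_\omega-\mathbf x_{\omega'}+\mathbf v)=\mathbf z_\nu+\mathbf u_\nu+\mathbf w_\nu*\mathbf v,$$
where $\mathbf z_\nu$ collects the shifted copies of $\mathbf w_\nu*\mathbf w_\nu$, and $\mathbf u_\nu$ collects the cross terms. The vector $\mathbf z_\nu$ is block $k$-sparse, and
$$\|\mathbf z_\nu\|_{2,p}^p=|S_\nu\triangle S'_\nu|,\qquad\|\mathbf u_\nu\|_{2,p}^p\le2s\eta.$$
Moreover $\sum_\nu|S_\nu\triangle S'_\nu|\ge sR$. From (8) and (9),
$$\mathcal N(\mathbf x_\omega-\mathbf x_{\omega'}+\mathbf v)\ge\frac{sR}{2\Gamma}-2sR\eta=\frac{sR}{4\Gamma}.$$

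Equip $X/V$ with the metric induced by $\inf_{\mathbf v\in V}\mathcal N(\cdot+\mathbf v)$. The open balls of radius $sR/(8\Gamma)$ around the points $\mathbf x_\omega$ are disjoint. They lie in the ball of radius $2sR+sR/(8\Gamma)$ around zero. Multiplying a radius by $t$ dilates a ball by $t^{1/p}$, so comparing volumes yields
$$(q/4)^{sR/2}\le(17\Gamma)^{2(M+P\ell)/p}.$$
Finally, $s\ge k/3$ and $\ln(q/4)\ge L/2$. Hence
$$M+P\ell\ge\frac{pkRL}{24\ln(17\Gamma)}\ge c(\Gamma)\,p(1+pd)kL.$$
Together with $M\ge kd$, this proves (7). □

**Corollary 2.1.** *A Toeplitz matrix $\Phi$ has $M\ge cM_0$ in each of the following cases.*

*(i) $\Phi$ gives exact recovery.*

*(ii) For some matrix $W$, the product $W\Phi$ satisfies the block $p$-RIP condition $\delta_{ak}+b\delta_{(a+1)k}<b-1$ of [1, Theorem 2.1].*

*(iii) Some decoder $\mathcal D$ satisfies $\|\mathbf x-\mathcal D(\Phi\mathbf x)\|_2\le C_1k^{1/2-1/p}\|\mathbf x-\mathbf x_k\|_{2,p}$ for all $\mathbf x$, where $\mathbf x_k$ keeps the $k$ largest blocks. In this case $c$ depends only on $C_1^p$.*

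**Proof.** In case (i), $\mathbf h_S$ and $-\mathbf h_{S^c}$ have the same measurements for $\mathbf h\in\ker\Phi$. So (5) holds with $\Gamma=1$.

In case (ii), $W\Phi$ gives exact recovery by [1, Corollary 2.1], and $\ker\Phi\subset\ker W\Phi$.

In case (iii), $\mathcal D(0)=0$. For $\mathbf h\in\ker\Phi$ it follows that $\|\mathbf h_S\|_{2,p}^p\le k^{1-p/2}\|\mathbf h\|_2^p\le C_1^p\|\mathbf h_{S^c}\|_{2,p}^p$. □

**Remark 2.1.** For fixed $p$, the bound has order at least $kd\ln(N/(kd))$. This is the usual count for arbitrary $kd$-sparse signals. Consequently, no choice of the constants $C_3(p)$ and $C_4(p)$ makes [1, Theorem 3.1] valid for Toeplitz matrices.

**Remark 2.2.** One convolution observed on $P$ time windows is also a stack of $P$ Toeplitz matrices. By (7), avoiding the new term requires at least of the order of $p^2kL$ probes or windows. The theorem gives no obstruction for widely scattered rows.

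## 3. Gaussian random Toeplitz matrices

In this section the probe entries $a_t$ in (3) are independent standard normal variables. We use three published results. The first is a consequence of the $L^2$ case of Nazarov's form of Turán's lemma.

**Lemma 3.1** (Nazarov [11]). *There is an absolute constant $A$ with the following property. If a trigonometric polynomial $g$ has at most $\ell$ nonzero coefficients, and $G\subset\mathbb T$ has measure $|G|\le1/2$, then*
$$\|g\|_{L^2(\mathbb T)}\le e^{A\ell|G|}\sup_{\mathbb T\setminus G}|g|.$$

**Lemma 3.2** (Montgomery and Vaughan [12]). *If the points $\theta_v\in\mathbb T$ have mutual distances at least $\delta$, then for all complex $c_v$,*
$$\sum_{i=1}^M\Big|\sum_vc_ve(i\theta_v)\Big|^2\ge(M-\delta^{-1})\sum_v|c_v|^2.$$

**Lemma 3.3** (Krahmer, Mendelson and Rauhut [8, Theorem 4.1]). *Let $\Psi$ consist of $M$ fixed rows of a standard Gaussian circulant matrix of order $N'$. Suppose that $M\ge Cn\max\{\ln^2n\ln^2N',\ln(1/\eta)\}$. Then, with probability at least $1-\eta$, all $n$-sparse $\mathbf z$ satisfy*
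$$\tfrac78\sqrt M\|\mathbf z\|_2\le\|\Psi\mathbf z\|_2\le\tfrac98\sqrt M\|\mathbf z\|_2.\tag{10}$$

**Theorem 3.1.** *Let $0<p\le1$ and $2\le M<N$. A Gaussian Toeplitz matrix gives exact recovery with probability at least $1-1/N$ under either of the following conditions:*

*(i) $p\le c/\ln^2M$ and $M\ge C(kd+pkL+p^2kdL\ln k)$;*

*(ii) $M\ge Ckd(L+\ln^4M)$.*

Part (i) is the main assertion. Part (ii) is a short deduction from Lemma 3.3 that covers the remaining values of $p$.

**Proof.** Put $K=10k$, $n=Kd$ and $\Lambda=\ln N$. In both cases we may assume $M\ge160n$, so that $\Lambda\le L+\ln M$.

Let $\kappa$ be the ratio of the largest to the smallest value of $\|\Phi\mathbf x\|_2$ over block $K$-sparse unit vectors. As in [13] and [1], it suffices to show that $\kappa^p\le2$. To see this, let $\mathbf h\in\ker\Phi$. Let $T_0$ index its $k$ largest blocks, and let $T_1,T_2,\dots$ index successive groups of $9k$ blocks in decreasing order of norm. Then
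$$\|\mathbf h_{T_0}\|_{2,p}^p\le k^{1-p/2}\|\mathbf h_{T_0\cup T_1}\|_2^p\le k^{1-p/2}\kappa^p\sum_{j\ge2}\|\mathbf h_{T_j}\|_2^p\le\frac{\kappa^p}{9^{1-p/2}}\|\mathbf h_{T_0^c}\|_{2,p}^p.$$
The last factor is at most $2/3$. Hence $\|\mathbf x+\mathbf h\|_{2,p}>\|\mathbf x\|_{2,p}$ whenever $\mathbf x$ is block $k$-sparse and $\mathbf h\ne0$.

Both parts use the following decomposition of a block $K$-sparse unit vector $\mathbf x$. Cut its support wherever two successive nonzero positions differ by at least $M$, and call the pieces $\mathbf x^{(1)},\mathbf x^{(2)},\dots$ *clusters*. There are at most $K$ clusters, and each spans at most $M^2$ positions. The vectors $\Phi\mathbf x^{(\alpha)}$ involve disjoint parts of the probe, so they are independent. If cluster $\alpha$ has $n_\alpha$ nonzero entries, then $\sum_\alpha n_\alpha\le n$.

### 3.1. The case of small $p$

We divide the vectors into classes and compare the size of each class with its small-ball probability, a strategy due to Rudelson and Vershynin [14]. Put
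$$\Delta=250\ln(M+\Lambda),\qquad\varepsilon_j=e^{-j\Delta}.$$
Order the clusters by decreasing norm and let $f=\sum_\alpha|\hat{\mathbf x}^{(\alpha)}|^2$. Divide $\mathbb T$ into the $M$ arcs $[u/M,(u+1)/M)$. For $j\ge1$, define:

- $E_j$, the set of arcs on which $f$ somewhere exceeds $\varepsilon_j^2$;
- $\rho_j$, the number of these arcs, and $\sigma_j=\rho_1+\dots+\rho_j$;
- $r_j$, the number of clusters of norm at least $\varepsilon_j$.

Since $\int f=1$ and the largest cluster has norm at least $K^{-1/2}$, we have $\rho_j\ge1$ and $r_j\ge1$.

*Step 1: choice of a scale.* Let
$$T=\frac{K\Lambda}M+\sqrt{\frac{n\Lambda\ln K}M}.$$
We claim that some $1\le J\le J_0=\lceil C(\ln M+T/\Delta)\rceil$ satisfies
$$\sigma_{J+2}\le2\sigma_J\qquad\text{and}\qquad\Delta\sigma_J\ge40\Lambda r_{J+2}.\tag{11}$$

Call the set of $j\ge1$ with $2^b\le r_j<2^{b+1}$ *phase $b$*. For a nonempty phase, let $i_b$ be its first element and let $\ell_b=\min_{\alpha\le2^b}n_\alpha$. Comparing $\ell_b$ with the $n_\alpha$ for $2^{b-1}<\alpha\le2^b$ gives
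$$\sum_b2^b\ell_b\le2n.\tag{12}$$

Some cluster with $\ell_b$ nonzero entries has norm at least $\varepsilon_{i_b}$. Outside $E_{i_b+v}$, its Fourier transform is bounded by $\varepsilon_{i_b+v}$. Lemma 3.1 therefore gives
$$\rho_{i_b+v}\ge M\min\Big\{\frac12,\frac{v\Delta}{A\ell_b}\Big\}\qquad(v\ge1).$$
Suppose that $J+2$ lies in phase $b$ and that $u=J-i_b\ge1$. Summing over $u/2\le v\le u$, we obtain
$$\Delta\sigma_J\ge\frac M4\min\Big\{u\Delta,\frac{(u\Delta)^2}{A\ell_b}\Big\}.$$
So the second condition in (11) holds once
$$u\Delta\ge C\Big(\frac{2^b\Lambda}M+\sqrt{\frac{2^b\ell_b\Lambda}M}\Big).$$
Each phase also contributes at most three values of $J$ with $u\le0$. There are at most $\log_2(2K)$ phases. By (12) and the Cauchy–Schwarz inequality, the second condition fails for at most $C(\ln K+T/\Delta)$ values of $J$.

The sequence $\sigma_j$ increases and satisfies $1\le\sigma_j\le jM$. Considering even and odd $J$ separately, the first condition fails for at most $2\log_2(M(J_0+2))$ values $J\le J_0$. If the constant in $J_0$ is large, the two counts add up to less than $J_0$. This proves the claim. We assign to $\mathbf x$ the least $J$ satisfying (11).

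*Step 2: a small-ball estimate.* For fixed $\mathbf x$ we show that
$$\mathbb P\big(\|\Phi\mathbf x\|_2\le\varepsilon_{J+1}/M\big)\le e^{-\Delta\sigma_J/5}.\tag{13}$$
For $\mathbf u\in\mathbb C^M$, put $U(\theta)=\sum_iu_ie(i\theta)$. Each polynomial $U\hat{\mathbf x}^{(\alpha)}$ has at most $nM$ terms. Hence, for every $\theta$,
$$\mathbb E\Big|\sum_iu_i(\Phi\mathbf x)_i\Big|^2=\sum_\alpha\int_{\mathbb T}|U\hat{\mathbf x}^{(\alpha)}|^2\ge\frac{|U(\theta)|^2f(\theta)}{nM}.$$
From the arcs in $E_j$, greedily choose at least $\rho_j/5$ points with mutual distances at least $2/M$ at which $f>\varepsilon_j^2$. Average the last inequality over these points. By Lemma 3.2, the matrix $(e(i\theta_v))$ has full column rank and all its squared singular values are at least $M/2$. Thus the covariance matrix of $\Phi\mathbf x$ has at least $\rho_j/5$ eigenvalues that are at least $\varepsilon_j^2/(2nM)\ge(\varepsilon_j/M)^2$.

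Let $\tau_i^2$ be the eigenvalues. The probability in (13) is at most $\prod_i\min\{1,\varepsilon_{J+1}/(M\tau_i)\}$. The $i$th factor is at most $\exp(-\Delta\,\#\{1\le j\le J:\tau_i\ge\varepsilon_j/M\})$. Multiplying these bounds gives (13).

*Step 3: counting sparse vectors with a small spectrum.* Let $D=M^3$, and index $\mathbb R^D$ by $0,\dots,D-1$. Let $Z\subset\mathbb R^D$ be a set of $n$-sparse vectors with $l_\infty$-diameter at most $M^5\varepsilon_{j-1}$. Suppose that every $\mathbf z\in Z$ satisfies $|\hat{\mathbf z}|\le\sqrt K\varepsilon_j$ outside one fixed union of $\rho\ge1$ arcs. We claim that $Z$ can be split into at most
$$\exp\big(\rho\,(3\ln M+2\Delta n/M)\big)\tag{14}$$
parts of diameter at most $M^5\varepsilon_j$. The argument is an approximate analogue of the counting of low-weight codewords in [15].

Let $\Omega$ be the set of $\nu\in\mathbb Z_D$ for which $\nu/D$ lies in the given arcs, so that $|\Omega|=\rho D/M$. In the matrix $(e(\nu t/D))_{t\in\mathbb Z_D,\nu\in\Omega}$, choose a set $Y$ of $|\Omega|$ rows whose determinant has maximal modulus. By Cramer's rule, every $\mathbf v$ in the column space satisfies $\|\mathbf v\|_\infty\le D\max_Y|v_t|$. The column space is invariant under cyclic shifts, so the same holds for every cyclic shift $Y'$ of $Y$. Splitting an arbitrary $\mathbf z$ into its frequencies inside and outside $\Omega$ gives
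$$\|\mathbf z\|_\infty\le D\max_{t\in Y'}|z_t|+(D+1)\max_{\nu\notin\Omega}|\hat{\mathbf z}(\nu/D)|.\tag{15}$$

By averaging, each $\mathbf z\in Z$ has a shift $Y'$ that meets its support in at most $q=\lfloor\rho n/M\rfloor$ points. Record this shift, these points, and the integers $\lfloor z_t/\varepsilon_j\rfloor$ at these points. The number of possible records is at most
$$D\big[(D+1)(M^5e^\Delta+2)\big]^q\le De^{2\Delta q},$$
which is bounded by (14). Two vectors with the same record differ by at most $\varepsilon_j$ on $Y'$. By (15), their distance is at most $D\varepsilon_j+2(D+1)\sqrt K\varepsilon_j\le M^5\varepsilon_j$. This proves the claim.

*Step 4: the union bound.* The *type* of $\mathbf x$ consists of the sequence $E_1,\dots,E_{J+2}$ and the list of starting positions of its first $r_{J+2}$ clusters. Let $\tilde{\mathbf x}\in\mathbb R^D$ be obtained by moving cluster $\alpha$ so that it starts at $(\alpha-1)M^2$. Then $|\hat{\tilde{\mathbf x}}|^2\le Kf$.

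Apply Step 3 successively, for $j=1,\dots,J+2$, to the vectors $\tilde{\mathbf x}$ of a given type. Write $\sigma=\sigma_J$. By (11) and $M\ge160n$, the type splits into at most $\exp(6\sigma\ln M+\Delta\sigma/40)$ cells, each of diameter at most $M^5\varepsilon_{J+2}$.

If $\mathbf x$ and $\mathbf x'$ belong to the same cell, their first $r_{J+2}$ clusters start at the same positions. All entries of their other clusters are smaller than $\varepsilon_{J+2}$. Hence
$$\|\mathbf x-\mathbf x'\|_1\le\|\tilde{\mathbf x}-\tilde{\mathbf x}'\|_1+2n\varepsilon_{J+2}\le M^6\varepsilon_{J+2}.\tag{16}$$

Now fix $\sigma$. The sequence $E_1,\dots,E_{J+2}$ can be written as a list of at most $2\sigma$ arcs, with a mark on the last arc of each set. This gives at most $(2M+1)^{2\sigma}$ possibilities. By (11), there are at most $2e^{\Delta\sigma/40}$ lists of starting positions. So the total number of cells with this value of $\sigma$ is at most
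$$\exp(11\sigma\ln M+\Delta\sigma/20)\le e^{\Delta\sigma/10}.$$

The cells do not depend on the probe. Choose one representative in each. Only values with $\Delta\sigma\ge40\Lambda$ occur. By (13), the probability that some representative $\mathbf x'$ has $\|\Phi\mathbf x'\|_2\le\varepsilon_{J+1}/M$ is at most
$$\sum_{\sigma\ge40\Lambda/\Delta}e^{-\Delta\sigma/10}\le2N^{-4}.$$
Also, $\max_t|a_t|\le4\sqrt\Lambda$ except with probability $4N^{-7}$. Outside these two events, (16) shows that every block $K$-sparse unit vector satisfies
$$\|\Phi\mathbf x\|_2\ge\frac{\varepsilon_{J+1}}M-4\sqrt{M\Lambda}\,M^6\varepsilon_{J+2}\ge\varepsilon_{J_0+2},\qquad\|\Phi\mathbf x\|_2\le4\sqrt{M\Lambda n}\le e^\Delta.$$
Thus $\ln\kappa\le(J_0+3)\Delta$. The inequality $\ln(1+y)\le\sqrt y$ gives $\Delta\ln M\le C(\ln^2M+\Lambda/M)$. Using also $\Lambda\le L+\ln M$, we arrive at
$$\ln\kappa\le C\left(\ln^2M+\frac{kL}M+\sqrt{\frac{kdL\ln k}M}\right).\tag{17}$$
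Under condition (i), with suitable constants, (17) gives $p\ln\kappa\le\ln2$.

### 3.2. The case of arbitrary $p$

We show that any relevant pieces of the probe are close to pieces for which (10) holds. For $\xi^\alpha\in\mathbb R^{M^2+M-1}$, let $H(\xi^\alpha)$ be the $M\times M^2$ Toeplitz matrix that it generates. Call $\xi=(\xi^1,\dots,\xi^K)$ *bad* if the matrix $[H(\xi^1),\dots,H(\xi^K)]$ violates (10) for some $n$-sparse vector. The bad set is open.

For standard Gaussian $\xi$, this matrix is distributed as a column submatrix of a partial circulant matrix of order $M^4$. By (ii) and Lemma 3.3, $\xi$ is bad with probability at most $1/(4K)$.

Fix a list of $K$ intervals in $\{1,\dots,N\}$, possibly empty, with lengths at most $M^2$ and mutual distances at least $M$. The columns of $\Phi$ in the $\alpha$th interval are the first columns of $H(\xi^\alpha)$. Here $\xi^\alpha$ is a segment of the probe, completed from the $\alpha$th row of one auxiliary independent Gaussian array. The resulting $\xi$ is standard Gaussian.

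Let $\xi_b$ collect the $\xi^\alpha$ with $2^b\le\alpha<2^{b+1}$. We replace $\xi_0,\xi_1,\dots$ in turn by $\zeta_0,\zeta_1,\dots$. Given the earlier replacements, consider the values of group $b$ that at most double the conditional probability of being bad. This set is closed by Fatou's lemma, and it has Gaussian measure at least $1/2$ by Markov's inequality. Let $\zeta_b$ be the lexicographically first point of this set nearest to $\xi_b$. At the end, the conditional probability is at most $2K/(4K)<1$, so $\zeta$ is not bad.

Gaussian isoperimetry, applied conditionally on the earlier groups, gives
$$\mathbb P\big(\|\xi_b-\zeta_b\|_2^2>16\cdot2^b\Lambda\big)\le N^{-8\cdot2^b}.$$
This event depends on the list only through its first $2^{b+1}$ intervals, for which there are at most $N^{4\cdot2^b}$ choices. So, except with probability $2N^{-4}$, none of these events occurs for any $b$ or any list.

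Given $\mathbf x$, order its clusters by decreasing $n_\alpha$, and take the list of intervals that they span. As in (12), $\sum_b2^bn_{2^b}\le2n$, where $n_\alpha=0$ for absent clusters. By Young's inequality and the Cauchy–Schwarz inequality, replacing $\xi$ by $\zeta$ changes $\Phi\mathbf x$ by at most
$$\sum_\alpha\|\xi^\alpha-\zeta^\alpha\|_2\sqrt{n_\alpha}\,\|\mathbf x^{(\alpha)}\|_2\le\Big(\sum_bn_{2^b}\|\xi_b-\zeta_b\|_2^2\Big)^{1/2}\le\sqrt{32n\Lambda}\le\frac{\sqrt M}8.$$
Since $\zeta$ is not bad, $\kappa\le5/3$. This completes the proof of Theorem 3.1. □

**Corollary 3.1.** *Let $M^*$ be the least number of rows of a Toeplitz matrix that gives exact recovery, and let $\lambda=\ln(kd+L)$.*

*(a) For all $0<p\le1$, $d\ge1$ and $2\le k\le m$, we have $cM_0\le M^*\le C\lambda^4M_0$.*

*(b) If $p\le c/\lambda^2$, then $M^*\le C(kd+pkL+p^2kdL\ln k)$. In this range, $M^*$ has exactly the order $M_0$ if $k$ is bounded, or $pd\ln k\le1$, or $p^2L\ln k\le1$.*

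*(c) If $p=1$ and $L\ge\ln^4(kd)$, then $M^*$ has exactly the order $kdL$.*

**Proof.** The lower bounds follow from Corollary 2.1. For the upper bounds, consider
$$M_1=\lceil C(kd+pkL+p^2kdL\ln k)\rceil,\qquad M_2=\lceil C'kd(L+\lambda^4)\rceil.$$
Since $\ln M_1=O(\lambda)$, the number $M_1$ meets condition (i) when $p\le c/\lambda^2$. Since $\ln M_2\le\ln C'+O(\lambda)$, the number $M_2$ meets condition (ii) when $C'$ is large. If the number in question is at least $N$, use the identity matrix instead.

This proves (b). It also proves (c), where $\lambda^4=O(L)$. For (a), use (b) when $p\le c/\lambda^2$. Otherwise $L\le C\lambda^4p^2L$, and so $M_2\le C\lambda^4M_0$. □

**Remark 3.1.** With independent Gaussian entries, $O(kd)$ measurements suffice whenever $p=O(d/L)$. A Toeplitz matrix also requires $p=O(L^{-1/2})$. For $d=1$ and $p\le c/\ln^2M$, on the other hand, Theorem 3.1 needs only $C(k+pkL)$ rows, which is the optimal order among all matrices.

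**Remark 3.2.** As in [1], the recovery statements concern global minimizers of (1). The condition number allowed by (17) can be large, so we do not claim a good noise constant under condition (i).

## 4. Conclusion

The Gaussian rate $kd+pk\ln(m/k)$ for uniform block-sparse recovery does not extend to consecutive samples of a convolution. For $k\ge2$, every probe incurs the additional term $p^2kd\ln(m/k)$. Gaussian probes attain the resulting bound within a factor of order $\ln k$ for small $p$, and the bound is sharp within a factor of order $\ln^4(kd+\ln(m/k))$ for all $p$. We have not determined whether the factor $\ln k$ is necessary, nor the exact order for intermediate values of $p$.
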